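# Relaxed CQ Algorithms with Dual Variables: Sharp Convergence Rates for Smooth Split Feasibility Problems under Hölder Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhao and Hou added a dual variable to the relaxed CQ algorithm and observed faster convergence in experiments. In this paper, we give every constraint its own dual variable, add a reset test, and determine what is gained. Suppose that the problem is consistent, that each constraint function is convex, takes a negative value and has a gradient that is Lipschitz on bounded sets, and that an error bound with exponent $\theta$ holds. No common Slater point is required. For $\theta\le 1/4$, the iterates converge in norm at the rate $O(n^{-\theta/(1-2\theta)})$, and this order is attained. It is the classical rate of projection methods with $\theta$ replaced by $2\theta$. For $\theta>1/4$, the convergence is linear under a further condition, which all $C^4$ constraints in finite dimensions satisfy. This covers quadratically tangent sets, for which the earlier algorithm can be sublinear. The upper bounds also hold for the Chambolle–Pock algorithm with exact projections.

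**Keywords:** split feasibility problem; relaxed CQ algorithm; dual variable; error bound; linear convergence; Hilbert space

## 1. Introduction

All spaces in this paper are real Hilbert spaces, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $I$ for the identity, $P_C$ for the projection onto a closed convex set $C$, and $d(\cdot,C)$ for the distance to $C$.

Given closed convex sets $C$ and $Q$ and a bounded linear operator $A$, the split feasibility problem (SFP) of Censor and Elfving [1] is to find
$$u\in C\quad\text{with}\quad Au\in Q. \tag{1}$$
Byrne's CQ algorithm [2] solves it by the iteration $u_{n+1}=P_C(u_n-\mu A^*(I-P_Q)Au_n)$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$ are level sets of convex functions, these projections may be expensive. Following Fukushima [3], Yang [4] and Xu [5] replaced the sets by the half-spaces $C_n$ and $Q_n$ obtained by linearizing $c$ at $u_n$ and $q$ at $Au_n$.

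Wang, Zhao and Hou [6] combined this relaxation with the primal-dual method of Chen, Huang and Zhang [7]:
$$\begin{cases}t_n=u_n-\mu_nA^*(I-P_{Q_n})Au_n,\\ e_{n+1}=(I-P_{C_n})(t_n+(1-\lambda)e_n),\\ u_{n+1}=t_n-\lambda e_{n+1}.\end{cases} \tag{2}$$
The choice $\lambda=1$ gives the relaxed CQ algorithm. They proved weak convergence and reported that suitable values $\lambda<1$ save iterations. This raises the question of whether dual variables can improve the order of convergence, and by how much.

We study this question for any finite number of constraints:
$$\text{find } u\in\Phi:=\{u\in H: f_i(u):=c_i(A_iu)\le0,\ i=1,\dots,m\}. \tag{3}$$
The SFP (Equation (1)) is the case $m=2$, $(c_1,A_1)=(c,I)$, $(c_2,A_2)=(q,A)$. Rates are governed by the exponent $\theta\in(0,1]$ in an error bound
$$d(u,\Phi)\le\kappa\,\nu(u)^\theta,\qquad \nu(u):=\max_i f_i(u)_+ . \tag{4}$$
A common Slater point gives $\theta=1$, and two tangent balls give $\theta=1/2$.

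CQ algorithms converge linearly under bounded linear regularity [8], which corresponds to $\theta=1$. For alternating projections, such regularity is also necessary for a locally uniform linear rate [9]. For $\theta<1$, the standard rate of projection methods is $O(n^{-\theta/(2-2\theta)})$ [10,11]. Restarting an $O(1/n)$ method as in [12] gives $O(n^{-\theta/(1-\theta)})$, which is still sublinear for tangent balls.

The single dual variable in Equation (2) does not restore linear convergence (Example 1). We therefore attach a dual variable to every constraint. The resulting Algorithm 1 uses one half-space projection per constraint and step, and needs neither a line search nor knowledge of $\theta$ or of the Lipschitz constants of the gradients. Under the smoothness assumption (A2) of Section 2, we prove the following rates from every starting point.

| Exponent | Standard projection rate | Algorithm 1 |
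|---|---|---|
| $1/4<\theta<1$ | $n^{-\theta/(2-2\theta)}$ | linear, under condition (N) |
| $\theta=1/4$ | $n^{-1/6}$ | $n^{-1/2}$, attained |
| $\theta<1/4$ | $n^{-\theta/(2-2\theta)}$ | $n^{-\theta/(1-2\theta)}$, attained |

Condition (N) is automatic for $C^4$ constraints in finite dimensions. The constants, including the linear factor, may depend on the starting point. As a consequence, in any Hilbert space, Algorithm 1 converges linearly on every consistent SFP that satisfies (A2) and in which $c$ is strongly convex and $q\circ A$ takes a negative value. The same upper bounds hold for the unmodified primal-dual algorithm of [7,13] with exact projections.

The closest earlier result known to us is the case study of Bauschke, Dao, Noll and Phan [14]. For a line and an epigraph in the plane, with exact projections, they found this kind of advantage of the Douglas–Rachford algorithm over alternating projections. General linear rates for primal-dual splitting have been obtained from nondegeneracy [15] or from metric subregularity of the optimality system [16]; see also [17] for degenerate problems. We assume neither. Indeed, for tangent balls, metric subregularity fails at the zero multiplier. The prox-linear method converges linearly under quadratic growth [18], but at each step it solves a subproblem that couples all the constraints.

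Our proof uses one step of facial reduction, an idea from [19,20], and the reset is in the spirit of adaptive restarts [21]. The main new ingredient is an estimate for the dual variables that holds along the iterates, even when the optimality system has no linear error bound.

Section 2 fixes the assumptions and collects some lemmas. Section 3 states the algorithms and proves weak convergence. The rates are proved in Section 4, and Section 5 gives examples showing that they are sharp.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $t_+=\max\{t,0\}$. We write $a_n\lesssim b_n$ if $a_n\le\kappa b_n$ for all large $n$, with $\kappa>0$ independent of $n$. The value of $\kappa$ may change from line to line.

In Equation (3), the operators $A_i:H\to H_i$ are bounded and linear, and $C_i=\{c_i\le0\}$. We always assume (A1), and we assume (A2) where stated.

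**(A1)** $\Phi\ne\emptyset$, and each $c_i:H_i\to\mathbb R$ is convex and continuous, with $\partial c_i$ bounded on bounded sets.

**(A2)** Each $c_i$ is differentiable, $\nabla c_i$ is Lipschitz on bounded sets, and $\inf c_i<0$.

Assumption (A2) concerns each constraint separately and says nothing about how the sets intersect.

**Definition 1.** *The problem has an error bound with exponent $\theta\in(0,1]$ if, on each bounded subset of $H$, Equation (4) holds for some $\kappa>0$.*

An error bound remains valid when its exponent is decreased.

**Definition 2.** *For $\alpha\in\mathbb R^m_+$, let $L_\alpha=\sum_i\alpha_if_i$. The cone of multipliers is*
$$\Lambda=\{\alpha\in\mathbb R_+^m: L_\alpha\ge0\text{ on }H\}.$$
*The problem satisfies condition* (N) *if, for each $\alpha\in\Lambda$ and $p\in\Phi$, there are a closed subspace $N\subseteq H$ and $\kappa>0$ such that, for all small $x$,*
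$$L_\alpha(p+x)\le\kappa\|x\|^4\ \text{ if }x\in N,\qquad d(x,N)\le\kappa\big(L_\alpha(p+x)^{1/2}+\|x\|^2\big). \tag{5}$$

**Lemma 1.** [22] *Let $N$ be a closed subspace of a Hilbert space $X$, let $a_1,\dots,a_k\in X$, and let $K=\{x\in N:\langle a_j,x\rangle\le0\text{ for all }j\}$. Then there is $\kappa>0$ such that*
$$d(x,K)\le\kappa\big(d(x,N)+\max_j\langle a_j,x\rangle_+\big)\quad\text{for all }x\in X.$$

This is Hoffman's bound, applied to the component of $P_Nx$ in the span of the vectors $P_Na_j$.

**Lemma 2.** [23] *For finitely many vectors $a_j\in H$, there exist $\alpha_j\ge0$ and $h\in H$ such that $\sum_j\alpha_ja_j=0$ and, for every $j$, $\langle a_j,h\rangle\le0$ and $\alpha_j-\langle a_j,h\rangle>0$.*

**Lemma 3.** [24] *If no point satisfies $f_i(u)<0$ for all $i$, then $\Lambda\neq\{0\}$.*

**Lemma 4.** *Let $\varphi\ge0$ be a differentiable function on a Hilbert space whose gradient is Lipschitz on bounded sets. Then, on each ball, $\|\nabla\varphi\|\le\kappa\sqrt\varphi$ for some $\kappa$, and $\sqrt\varphi$ is Lipschitz.*

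**Proof.** Let $\ell>0$ bound both $\|\nabla\varphi\|$ on the ball and the Lipschitz constant of $\nabla\varphi$ on the ball with radius increased by one. Then
$$0\le\varphi(z-\nabla\varphi(z)/\ell)\le\varphi(z)-\|\nabla\varphi(z)\|^2/(2\ell).$$
This proves the first claim. It also bounds the gradient of $\sqrt{\varphi+\eta}$ uniformly in $\eta>0$, which proves the second. □

**Lemma 5.** *If $\dim H<\infty$ and all $f_i$ are of class $C^4$, then condition* (N) *holds.*

**Proof.** The function $L_\alpha$ attains its minimum $0$ at $p$. Let $N=\ker\nabla^2L_\alpha(p)$. On $N$, the Taylor expansion of $L_\alpha$ at $p$ has no terms of degree below three. The cubic term is odd, so it vanishes on $N$ because $L_\alpha\ge0$. This gives the first inequality in Equation (5). The second follows from Lemma 4 and
$$d(x,N)\le\kappa\|\nabla^2L_\alpha(p)x\|\le\kappa\|\nabla L_\alpha(p+x)\|+O(\|x\|^2).\qquad\square$$

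## 3. Weak Convergence Theorems

Let $G=H_1\times\dots\times H_m$, with components indicated by superscripts, and define $B:H\to G$ by $Bu=(A_1u,\dots,A_mu)$. Fix $\lambda>0$ with $\lambda\|B\|^2<1$, and put
$$M=I-\lambda BB^*,\qquad \|e\|_M^2=\langle Me,e\rangle=\|e\|^2-\lambda\|B^*e\|^2 .$$
This is an equivalent norm on $G$. Given $u_n$, choose $\xi_n^i\in\partial c_i(A_iu_n)$ and set
$$C_n^i=\{v\in H_i: c_i(A_iu_n)+\langle\xi_n^i,v-A_iu_n\rangle\le0\}\supseteq C_i .$$

**Algorithm 1.** *Choose any $u_0\in H$ and $e_0\in G$. For $n\ge0$, let $\Omega_n=C_n^1\times\dots\times C_n^m$ and*
$$\begin{cases}t_n=e_n+B(u_n-\lambda B^*e_n),\\ v_n=P_{\Omega_n}t_n,\qquad \bar e_n=t_n-v_n,\\ u_{n+1}=u_n-\lambda B^*\bar e_n .\end{cases} \tag{6}$$
*Write $\bar e_n^i=\alpha_n^i\xi_n^i$ with $\alpha_n^i\ge0$, taking $\alpha^i_n=0$ if $\xi_n^i=0$, and put*
$$\Delta_n=\|u_{n+1}-u_n\|^2+\lambda\|\bar e_n-e_n\|_M^2 .$$
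*If*
$$4\lambda\sum_i\alpha_n^i\,c_i(v_n^i)_+\le\Delta_n, \tag{7}$$
*let $e_{n+1}=\bar e_n$. Otherwise, reset $e_{n+1}=0$.*

The test costs one extra value of each $c_i$. For $m=1$ and $A_1=I$, a step without a reset is Equation (2) with $Q_n$ equal to the whole space. We treat the version with exact projections at the same time.

**Algorithm 2.** *Use Equation (6) with $\Omega_n=C_1\times\dots\times C_m$, define $\Delta_n$ as above, and always let $e_{n+1}=\bar e_n$.*

Algorithm 2 is the method of [7] with zero smooth term. It is also the Chambolle–Pock algorithm [13] for Equation (3).

**Theorem 1.** *Let $\{(e_n,u_n)\}$ be generated by Algorithm 1 or 2. Then $\{e_n\}$ is bounded, $\sum_n\Delta_n<\infty$, and $u_n\rightharpoonup u^*$ for some $u^*\in\Phi$.*

**Proof.** Equation (6) gives
$$v_n=Bu_{n+1}+M(e_n-\bar e_n),\qquad\text{hence}\qquad\|v_n-Bu_n\|\le\kappa\sqrt{\Delta_n}. \tag{8}$$
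Let $p\in H$ and $e\in\ker B^*$. Then
$$\langle u_n-u_{n+1},u_{n+1}-p\rangle=\lambda\langle\bar e_n-e,Bu_{n+1}-Bp\rangle .$$
Expanding the squares and using Equation (8), we obtain
$$\begin{aligned}\|u_{n+1}-p\|^2+\lambda\|\bar e_n-e\|_M^2={}&\|u_n-p\|^2+\lambda\|e_n-e\|_M^2\\&-\Delta_n-2\lambda\langle\bar e_n-e,v_n-Bp\rangle .\end{aligned} \tag{9}$$

Now take $p\in\Phi$ and $e=0$. Since $Bp\in\Omega_n$, we have $\langle\bar e_n,v_n-Bp\rangle\ge0$. Thus $E_n(p)=\|u_n-p\|^2+\lambda\|e_n\|_M^2$ satisfies
$$E_{n+1}(p)+\lambda\big(\|\bar e_n\|_M^2-\|e_{n+1}\|_M^2\big)\le E_n(p)-\Delta_n . \tag{10}$$
The term in parentheses is nonnegative. Hence $E_n(p)$ converges, $\sum_n\Delta_n<\infty$, and the sequences $u_n,e_n,\bar e_n,v_n$ are bounded.

In both algorithms $v_n^i\in C_n^i$, so $f_i(u_n)\le\|\xi_n^i\|\,\|v_n^i-A_iu_n\|$. Therefore
$$\nu(u_n)\lesssim\sqrt{\Delta_n}. \tag{11}$$
By weak lower semicontinuity, every weak cluster point of $\{u_n\}$ lies in $\Phi$. If $p$ and $p'$ are two such points, then $E_n(p)-E_n(p')$ converges. So $\langle u_n,p-p'\rangle$ converges, which forces $p=p'$. □

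From now on, assume (A2). Let $y_n^i=A_iu_n$ in Algorithm 1 and $y_n^i=v_n^i$ in Algorithm 2. In both cases,
$$\bar e_n^i=\alpha_n^i\nabla c_i(y_n^i),\qquad\alpha_n^i\ge0,$$
and $c_i(y_n^i)+\langle\nabla c_i(y_n^i),v_n^i-y_n^i\rangle=0$ whenever $\alpha_n^i>0$. For Algorithm 2, this is the usual description of the normal cone to $C_i$, which is valid because $\inf c_i<0$. Equation (7) holds trivially for that algorithm. By convexity,
$$\langle\bar e_n^i,v_n^i-z\rangle\ge-\alpha_n^i\,c_i(z)\qquad\text{for all }z\in H_i. \tag{12}$$
Taking $z=v_n^i$ shows that $c_i(v_n^i)\ge0$ whenever $\alpha_n^i>0$.

We attach the following notation to the weak limit $u^*$:
$$g_i=\nabla c_i(A_iu^*),\qquad a_i=A_i^*g_i,\qquad J=\{i:f_i(u^*)=0\},\qquad g(\alpha)=(\alpha_ig_i)_i\in G,$$
$$\varphi_i(z)=c_i(z)-c_i(A_iu^*)-\langle g_i,z-A_iu^*\rangle\ge0 .$$
Lemma 4 applies to $\varphi_i$, and $g_i\ne0$ for $i\in J$. Since $L_\alpha(u^*)\le0$, we have
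$$\Lambda=\Big\{\alpha\in\mathbb R^m_+:\ \alpha_i=0\text{ for }i\notin J,\ \ \sum_i\alpha_ia_i=0\Big\}. \tag{13}$$
For $\alpha\in\Lambda$, it follows that $B^*g(\alpha)=0$ and $L_\alpha(u)=\sum_i\alpha_i\varphi_i(A_iu)$.

Apply Lemma 2 to $\{a_i\}_{i\in J}$ and rescale $h$. We obtain $\hat\alpha\in\Lambda$, with support $J_1\subseteq J$, such that
$$\langle a_i,h\rangle=0\quad(i\in J_1),\qquad\langle a_i,h\rangle\le-1\quad(i\in J\setminus J_1). \tag{14}$$
By Equations (13) and (14), every $\alpha\in\Lambda$ is supported in $J_1$.

**Theorem 2.** *Assume* (A2), *and let $\{(e_n,u_n)\}$ be generated by Algorithm 1 or 2. Then:*

(i) *only finitely many resets occur;*

(ii) $\nu\big(\frac1n\sum_{k=1}^nu_k\big)=O(1/n)$; *and*

(iii) *$\alpha_n=(\alpha_n^i)_i$ converges to some $\alpha^*\in\Lambda$, and $e_n\to e^*:=g(\alpha^*)$.*

**Proof.** Since $v_n^i\in C_n^i$, smoothness gives $c_i(v_n^i)\le\kappa\|v_n^i-A_iu_n\|^2$. We may also use Equation (12) with a fixed $z$ such that $c_i(z)<0$. These two facts give, for all $n$,
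$$c_i(v_n^i)\le\kappa\Delta_n,\qquad\alpha_n^i\le\kappa\|\bar e_n^i\|. \tag{15}$$
Hence Equation (7) can fail only when $\|\bar e_n\|$ exceeds a fixed positive number. By Equation (10), each reset then lowers $E_n(p)$ by a fixed amount. This proves (i).

Next, by (i), the sums $\sum_{k<n}(e_k-\bar e_k)$ telescope apart from finitely many terms, so they are bounded. By Equation (8), the averages $\frac1n\sum_{k=1}^nBu_k$ and $\frac1n\sum_{k<n}v_k$ differ by $O(1/n)$. By convexity and Equation (15),
$$c_i\Big(\frac1n\sum_{k<n}v_k^i\Big)\le\frac\kappa n\sum_k\Delta_k .$$
Since $c_i$ is Lipschitz on bounded sets, (ii) follows.

Finally, let $\alpha\in\Lambda$. We have $Mg(\alpha)=g(\alpha)$ and $B^*g(\alpha)=0$. After the last reset, Equation (8) therefore gives
$$\langle e_{n+1}-e_n,g(\alpha)\rangle=-\langle v_n-Bu^*,g(\alpha)\rangle=\sum_i\alpha_i\big(\varphi_i(v_n^i)-c_i(v_n^i)\big). \tag{16}$$
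The sequence $\{e_n\}$ is bounded and $\sum_nc_i(v_n^i)_+<\infty$. Hence $\langle e_n,g(\alpha)\rangle$ converges. The choice $\alpha=\hat\alpha$ also gives
$$\sum_n\varphi_i(v_n^i)<\infty\qquad(i\in J_1). \tag{17}$$
By Lemma 4 and Equation (8), $\nabla c_i(y_n^i)\to g_i$ for $i\in J_1$.

The sequence $\{\alpha_n\}$ is bounded. For every $u\in H$, Equation (12) yields
$$-L_{\alpha_n}(u)\le\langle\bar e_n,v_n-Bu_n\rangle+\langle B^*\bar e_n,u_n-u\rangle\to0 .$$
Thus every cluster point $\alpha$ of $\{\alpha_n\}$ lies in $\Lambda$. As $\alpha$ is supported in $J_1$, we have $\bar e_n\to g(\alpha)$ along the corresponding subsequence.

If $\alpha'$ is another cluster point, the convergence of $\langle e_n,g(\alpha)-g(\alpha')\rangle$ gives $g(\alpha)=g(\alpha')$. Since $g_i\neq0$ on $J$, we get $\alpha=\alpha'$. This proves (iii). □

**Remark 1.** *For fixed $p\in\Phi$, the constants in Equation (15) are uniform over initial data with $E_0(p)\le1$. Hence no reset occurs at all if $(e_0,u_0)$ is close enough to $(0,p)$.*

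## 4. Strong Convergence Theorems

Equation (17) shows that the dual variables control the curvature terms of the constraints in $J_1$. We now turn this into rates.

**Theorem 3.** *Assume* (A2) *and an error bound with exponent $\theta\in(0,1/2)$. Then every sequence $\{u_n\}$ generated by Algorithm 1 or 2 converges strongly to a point $u^*\in\Phi$, and $\|u_n-u^*\|=O(n^{-\beta})$, where*
$$\beta=\frac{\theta}{1-2\theta}\quad\text{if }\theta\le\frac14,\qquad\quad\beta=\frac{3\theta}{2-2\theta}\quad\text{if }\theta>\frac14 .$$

**Proof.** We consider only indices after the last reset. Let $J_0\subseteq J_1$ be the support of $\alpha^*$. Define
$$V_n(p)=\|u_n-p\|^2+\lambda\|e_n-e^*\|_M^2,\qquad w_n=V_n(u^*)^{1/2},$$
$$r_n=\Big(\Delta_n+\sum_{i\in J_0}\varphi_i(v_n^i)\Big)^{1/2},\qquad s_n=\Big(\Delta_n+\sum_{i\in J_1}\varphi_i(v_n^i)\Big)^{1/2}.$$
Then $r_n\le s_n$, and $s_n\to0$ by Equation (17).

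*First, we prove strong convergence.* For large $n$, we have $\alpha_i^*\le\frac32\alpha_n^i$ for all $i$. Since $B^*e^*=0$, Equations (7) and (16) give, for every $p\in H$,
$$2\lambda\langle e^*,v_n-Bp\rangle\le\tfrac34\Delta_n-2\lambda\sum_i\alpha_i^*\varphi_i(v_n^i).$$
Insert this and Equation (12) in Equation (9). There are $\kappa_0>0$ and $n_0$, independent of $p$, such that
$$V_{n+1}(p)\le V_n(p)-\kappa_0r_n^2+2\lambda\sum_i\alpha_n^if_i(p)\qquad(n\ge n_0,\ p\in H). \tag{18}$$
For $p\in\Phi$, the last sum is nonpositive. In particular, $w_n$ is eventually nonincreasing, and
$$r_n^2\lesssim w_n^2-w_{n+1}^2,\qquad\sum_{k\ge n}r_k^2\lesssim w_n^2 . \tag{19}$$
With $p=P_\Phi u_n$, we get $\|u^*-p\|^2\le\liminf_kV_k(p)\le V_n(p)$. Consequently,
$$w_n\lesssim d(u_n,\Phi)+\|e_n-e^*\|. \tag{20}$$
The right side tends to zero by Equation (11), the error bound and Theorem 2. Thus $u_n\to u^*$ and $v_n\to Bu^*$.

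By the observation after Equation (12), for large $n$ we now have $\alpha_n^i=0$ for $i\notin J$, and $c_i(v_n^i)\ge0$ for $i\in J_0$.

*Next, we prove the dual estimate*
$$\|e_n-e^*\|\lesssim r_n+w_n^2 . \tag{21}$$
Sum Equation (16) from $n$ to infinity and use Equations (15) and (19). For large $n$ and all $\alpha\in\Lambda$,
$$0\le\sum_{k\ge n}\sum_i\alpha_i\varphi_i(v_k^i)\le\langle e^*-e_n,g(\alpha)\rangle+\kappa\|\alpha\|w_n^2 . \tag{22}$$
For $\alpha=\alpha^*$, the terms $\alpha_i^*c_i(v_k^i)$ are nonnegative, so the same sum also gives
$$\langle e^*-e_n,e^*\rangle\lesssim\sum_{k\ge n}r_k^2\lesssim w_n^2 . \tag{23}$$

For $i\in J_0$, Lemma 4 and Equation (8) give $\|\nabla c_i(y_n^i)-g_i\|\lesssim r_n$. For $i\notin J_0$, the $i$th component of $e^*$ is zero, and hence
$$\alpha_n^i\lesssim\|e_{n+1}-e^*\|\lesssim w_n,\qquad\|\nabla c_i(y_n^i)-g_i\|\lesssim w_n . \tag{24}$$
It follows that $\|e_{n+1}-g(\alpha_n)\|\lesssim r_n+w_n^2$. Since $\|B^*e_{n+1}\|\lesssim r_n$, we get $\|\sum_i\alpha_n^ia_i\|\lesssim r_n+w_n^2$.

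Apply Lemma 1 to the polyhedral cone in Equation (13), and recall that $\|e_{n+1}-e_n\|\lesssim r_n$. We obtain $\alpha'\in\Lambda$, depending on $n$, such that $e'=g(\alpha')$ satisfies
$$\|e_n-e'\|\lesssim r_n+w_n^2 . \tag{25}$$
If $\alpha'=\alpha^*$, this is Equation (21). Otherwise, let $\eta=\max_i|\alpha_i'-\alpha_i^*|$, so that $0<\eta\lesssim\|e'-e^*\|$. Let $\delta=\min_{i\in J_0}\alpha_i^*$, with $\delta=1$ if $J_0=\emptyset$. The vector
$$\alpha''=\alpha^*+\frac\delta\eta(\alpha'-\alpha^*)$$
is nonnegative, so it belongs to $\Lambda$. It is bounded independently of $n$.

Equation (22) for $\alpha''$ and Equation (23) give $\langle e_n-e^*,g(\alpha'')-e^*\rangle\lesssim w_n^2$. Multiplying by $\eta/\delta$, we get
$$\langle e_n-e^*,e'-e^*\rangle\lesssim w_n^2\,\|e'-e^*\| .$$
Therefore
$$\|e'-e^*\|^2=\langle e'-e_n,e'-e^*\rangle+\langle e_n-e^*,e'-e^*\rangle\lesssim(r_n+w_n^2)\|e'-e^*\| .$$
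Together with Equation (25), this proves Equation (21).

*Now, we show that the exponent doubles:*
$$d(u_n,\Phi)\lesssim s_n^{2\theta}. \tag{26}$$
For $i\in J$, we have $\langle a_i,u_n-u^*\rangle\le f_i(u_n)\lesssim s_n$. Since $\sum_i\hat\alpha_ia_i=0$ and $\hat\alpha_i>0$ on $J_1$, it follows that
$$|\langle a_i,u_n-u^*\rangle|\lesssim s_n\qquad(i\in J_1). \tag{27}$$
By Lemma 1, there is $u_n'$ with $\|u_n'-u_n\|\lesssim s_n$ and $\langle a_i,u_n'-u^*\rangle=0$ for $i\in J_1$. Choose $\kappa_1>0$ such that $\nu(u_n')\le\kappa_1s_n$ for large $n$, and put $u_n''=u_n'+2\kappa_1s_nh$. Then $u_n''\to u^*$. For large $n$, Equation (14) gives the following.

- If $i\notin J$, then $f_i(u_n'')<0$.
- If $i\in J\setminus J_1$, then $\langle\nabla f_i(u_n''),h\rangle\le-1/2$. By convexity, $f_i(u_n'')\le f_i(u_n')-\kappa_1s_n\le0$.
- If $i\in J_1$, then $f_i(u_n'')=\varphi_i(A_iu_n'')\lesssim s_n^2$, because $\sqrt{\varphi_i}$ is Lipschitz on bounded sets and $\|A_iu_n''-v_n^i\|\lesssim s_n$.

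Thus $\nu(u_n'')\lesssim s_n^2$. The error bound at $u_n''$ gives $d(u_n,\Phi)\lesssim s_n+s_n^{2\theta}$, and Equation (26) follows.

*Finally, we derive the rate.* Equations (20), (21) and (26) give $w_n\lesssim s_n^{2\theta}+w_n^2$. Since $w_n\to0$, we have $w_n^{1/\theta}\lesssim s_n^2$. Also, Equation (22) for $\hat\alpha$, together with Equations (19) and (21), gives
$$\sum_{k\ge j}s_k^2\lesssim r_j+w_j^2 .$$
By Equation (19), some $j\in[n,2n]$ satisfies $r_j\lesssim w_n/\sqrt n$. Therefore
$$n\,w_{3n}^{1/\theta}\lesssim\sum_{k=2n}^{3n}s_k^2\lesssim\frac{w_n}{\sqrt n}+w_n^2 . \tag{28}$$

The stated $\beta$ satisfies $\beta(1/\theta-1)\le3/2$ and $\beta(1/\theta-2)\le1$. For $b_n=n^\beta w_n$, Equation (28) thus yields $b_{3n}^{1/\theta}\lesssim b_n+b_n^2$, and so
$$b_{3n}\lesssim(1+b_n)^{2\theta}.$$
Since $2\theta<1$, the sequence $\{b_{3^kn_1}\}_k$ is bounded for a fixed large $n_1$. The monotonicity of $w_n$ now gives $w_n=O(n^{-\beta})$. □

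For $\theta>1/4$, the errors are square summable. Under condition (N), this already forces linear convergence.

**Theorem 4.** *Assume* (A2), *condition* (N) *and an error bound with exponent $\theta>1/4$. Then, for every sequence generated by Algorithm 1 or 2, there is $\rho\in(0,1)$ such that*
$$\|u_n-u^*\|+\|e_n-e^*\|=O(\rho^n).$$

**Proof.** We may assume $\theta<1/2$, and we keep the notation of the preceding proof. Since $\beta>1/2$,
$$\sigma_n:=\sum_{k\ge n}w_k^2\to0 .$$
We may also assume that $w_n>0$ for all large $n$, since otherwise the sequence is eventually constant. By Equation (18), it suffices to prove $w_n\lesssim r_n$.

Let $N$ be the subspace given by condition (N) for $\alpha^*$ and $u^*$, and let
$$K=\{x\in N:\langle a_i,x\rangle\le0\text{ for all }i\in J\}.$$
Lemma 4 and Equation (8) give $L_{\alpha^*}(u_n)\lesssim r_n^2$. Moreover, $\langle a_i,u_n-u^*\rangle\le f_i(u_n)\lesssim r_n$ for $i\in J$. By Equation (5) and Lemma 1,
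$$d(u_n-u^*,N)\le d(u_n-u^*,K)\lesssim r_n+w_n^2 . \tag{29}$$

Next, we show that the component of $u_n-u^*$ in $K$ is negligible. Let $x\in K$ with $\|x\|\le1$, let $T\ge1$, and put $t=Tw_k$. The estimates below hold for $k$ beyond an index that depends on $T$ but not on $x$. Their constants depend on neither.

By Lemma 4 and Equations (5) and (29),
$$L_{\alpha^*}(u_k+tx)^{1/2}\le L_{\alpha^*}\big(u^*+P_N(u_k-u^*)+tx\big)^{1/2}+\kappa\,d(u_k-u^*,N)\lesssim r_k+t^2 .$$
For $i\in J_0$, the function $\varphi_i$ is convex and nonnegative, and $\|y_k^i-A_iu_k\|\lesssim r_k$. Using Lemma 4 again, we get
$$t\,\langle\nabla c_i(y_k^i)-g_i,A_ix\rangle\le\varphi_i(y_k^i+tA_ix)\lesssim L_{\alpha^*}(u_k+tx)+r_k^2\lesssim r_k^2+t^4 .$$
For $i\in J\setminus J_0$, Equations (21) and (24) and the bound $\|e_{k+1}-e_k\|\lesssim r_k$ give
$$\alpha_k^i\,\langle\nabla c_i(y_k^i)-g_i,A_ix\rangle\lesssim(r_k+w_k^2)\,w_k .$$
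Also, $\langle g_i,A_ix\rangle\le0$ for $i\in J$, and $\alpha_k^i=0$ for $i\notin J$. Adding these contributions, we obtain
$$\langle u_k-u_{k+1},x\rangle=\lambda\sum_i\alpha_k^i\langle\nabla c_i(y_k^i),A_ix\rangle\lesssim\frac{r_k^2}{Tw_k}+T^3w_k^3+r_kw_k . \tag{30}$$

By Equation (19), $r_k^2/w_k\lesssim w_k-w_{k+1}$. Sum Equation (30) over $k\ge n$ and apply the Cauchy–Schwarz inequality to the last term. This gives
$$\langle u_n-u^*,x\rangle\lesssim w_n\Big(\frac1T+T^3\sigma_n+\sqrt{\sigma_n}\Big).$$
Since $K$ is a closed convex cone, the supremum of the left side over the admissible $x$ is $\|P_K(u_n-u^*)\|$. Letting first $n\to\infty$ and then $T\to\infty$, we conclude that
$$\|P_K(u_n-u^*)\|=o(w_n).$$
Together with Equations (21) and (29), this yields
$$w_n\lesssim\|u_n-u^*\|+\|e_n-e^*\|\lesssim r_n+w_n^2+o(w_n).$$
Hence $w_n\lesssim r_n$, as required. □

By Lemma 5, Theorems 3 and 4 together cover every exponent $\theta$ for $C^4$ constraints that satisfy (A2) in finite dimensions. In the following cases, the error bound is automatic as well.

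**Corollary 1.** *Assume* (A2). *Suppose that all $f_i$ are strongly convex, with at most one exception, and that the exceptional function, if there is one, takes a negative value. Then Algorithms 1 and 2 converge linearly from every starting point.*

**Proof.** Suppose first that $f_i(\bar u)\le-\varepsilon<0$ for all $i$ and some $\bar u$. Then $(\varepsilon u+\nu(u)\bar u)/(\varepsilon+\nu(u))\in\Phi$ for every $u$, so the error bound holds with $\theta=1$. Moreover, $\Lambda=\{0\}$, and condition (N) holds with $N=H$.

Otherwise, $\Lambda\ne\{0\}$ by Lemma 3. Every nonzero $\alpha\in\Lambda$ gives positive weight to a strongly convex $f_i$. Hence, for $p\in\Phi$,
$$\|u-p\|^2\le\kappa L_\alpha(u)\le\kappa'\nu(u).$$
This gives $\theta=1/2$. It also gives condition (N), with $N=\{0\}$ for $\alpha\neq0$ and $N=H$ for $\alpha=0$. In both cases, Theorem 4 applies. □

For a consistent system of convex quadratic inequalities in finite dimensions, Wang and Pang [20] proved an error bound with exponent $2^{-d}$. The integer $d\ge0$ is called the degree of singularity.

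**Corollary 2.** *Let all spaces be finite-dimensional, and let each $c_i$ be a convex quadratic function with $\inf c_i<0$. Then, from every starting point, Algorithms 1 and 2 converge:*

(i) *linearly if $d\le1$, and at the rate $O(n^{-1/(2^d-2)})$ if $d\ge2$;*

(ii) *linearly if $m=2$ and each of $f_1$ and $f_2$ takes a negative value.*

**Proof.** Part (i) follows from Lemma 5 and Theorems 3 and 4.

In (ii), a common Slater point gives $\theta=1$ as above. If there is none, take $\alpha\in\Lambda\setminus\{0\}$. Both entries of $\alpha$ are positive, because neither $f_i$ is nonnegative. Fix $p\in\Phi$ and let $N=\ker\nabla^2L_\alpha$. Then $f_i(p)=0$, and $f_i(p+x)=\langle\nabla f_i(p),x\rangle$ for $x\in N$. Thus
$$p+\{x\in N:\langle\nabla f_i(p),x\rangle\le0,\ i=1,2\}\subseteq\Phi .$$
We have $d(u-p,N)^2\le\kappa L_\alpha(u)\le\kappa'\nu(u)$ and $\langle\nabla f_i(p),u-p\rangle\le\nu(u)$. Lemma 1 gives $\theta=1/2$, and Theorem 4 applies. □

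**Remark 2.** *For $d\ge1$, the standard projection rate is $O(n^{-1/(2^{d+1}-2)})$. In this sense, the dual variables remove one degree of singularity. We do not know whether condition* (N) *can be dropped from Theorem 4, or whether the reset can be dropped from Algorithm 1 for distant starting points.*

## 5. Examples

The examples in this section are analyzed exactly. The first uses the constraint functions of Example 1 in [6], with the identity matrix.

**Example 1.** *In $\mathbb R^2$, let $A=I$, $c(x)=x_2^2-x_1$ and $q(x)=x_2^2+x_1$, so that $\Phi=\{0\}$. Algorithm 1 converges linearly from every starting point. The iteration in Equation (2), with any parameters allowed in Theorem 1 of* [6], *does not converge linearly if $(e_0,u_0)$ is small and the second coordinate of $u_0$ is nonzero.*

**Proof.** The first claim is Corollary 2(ii). For Equation (2), the proof of Theorem 1 in [6] shows that $\|u_n\|^2+\lambda\|e_n\|^2$ is nonincreasing and that $(e_n,u_n)\to0$. Both gradients have norm at least one, $0\in Q_n$ and $\mu_n\le2$. Hence
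$$u_{n+1}=u_n-\zeta_n\nabla q(u_n)-\zeta_n'\nabla c(u_n),\qquad0\le\zeta_n\le2\|u_n\|,\quad0\le\zeta_n'\le\|e_{n+1}\| .$$
At each step, the second coordinate is multiplied by $1-2\zeta_n-2\zeta_n'$. For small initial data, these factors are positive and tend to one. This excludes linear convergence. □

The second example shows that neither the threshold $1/4$ nor the rate for $\theta\le1/4$ can be improved for Algorithm 1.

**Example 2.** *Let $0<\theta\le1/4$ and $\gamma=1/(2\theta)\ge2$. In $\mathbb R^3$, let $A_1=A_2=A_3=I$ and*
$$c_1(x)=x_1,\qquad c_2(x)=x_2^2-x_1,\qquad c_3(x)=|x_3|^\gamma-x_2 .$$
*Then $\Phi=\{0\}$, and* (A2), *condition* (N) *and the error bound with exponent $\theta$ hold. If $e_0=0$ and $u_0$ is small with positive third coordinate, then Algorithm 1 satisfies*
$$n^{-\theta/(1-2\theta)}\lesssim\|u_n\|\lesssim n^{-\theta/(1-2\theta)} .$$

**Proof.** Assumption (A2) is clear. With $\nu=\nu(x)$, we have $|x_1|\le\nu$, $x_2^2\le2\nu$ and $|x_3|^\gamma\le\nu+\sqrt{2\nu}$, which gives the error bound. The cone $\Lambda$ is generated by $\hat\alpha=(1,1,0)$, and $L_{\hat\alpha}(x)=x_2^2$, so condition (N) holds. The upper bound is Theorem 3, whose notation we use below.

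The third coordinate $\tau_n$ of $u_n$ satisfies
$$\tau_{n+1}=\big(1-\lambda\gamma\,\alpha_n^3\,|\tau_n|^{\gamma-2}\big)\tau_n ,$$
where $\alpha_n^3$ is the third multiplier. We have $\alpha_n^3\le\|\bar e_n\|$ and $\alpha_n^3\to0$. By Equation (10), if $u_0$ is small, all these factors lie in $[1/2,1]$. Thus $\tau_n$ is positive and nonincreasing, and $\tau_{n+1}/\tau_n\to1$.

First, we show that $w_n\lesssim\tau_n$. The first two coordinates of $u_n$ are $O(s_n)$, by Equations (8) and (27) and the formula $\varphi_2(x)=x_2^2$. With Equation (21), this gives $w_n^2\lesssim\tau_n^2+s_n^2$.

Let $S_n=\sum_{k\ge n}s_k^2$. We claim that $S_n\lesssim w_n^2$. If $\alpha^*\ne0$, then $s_n=r_n$, and the claim is Equation (19). If $\alpha^*=0$, it follows from Equations (19) and (22), because
$$\langle e_n,g(\hat\alpha)\rangle=\alpha_{n-1}^1+\alpha_{n-1}^2\ge0 .$$
Hence $S_n\lesssim\tau_n^2+S_n-S_{n+1}$. This means that $S_{n+1}\le\rho S_n+\tau_n^2$ for some $\rho\in(0,1)$ and all large $n$. Since $\tau_{n+1}/\tau_n\to1$, we get $S_n\lesssim\tau_n^2$, and therefore $w_n\lesssim\tau_n$.

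Next, let $T\ge1$, $z=T\tau_n$ and $p=(z^{2\gamma},z^\gamma,z)$. Then $f_1(p)=z^{2\gamma}$ and $f_2(p)=f_3(p)=0$. Sum Equation (18) from $n$ to $k-1$, and use $V_k(p)=w_k^2-2\langle u_k,p\rangle+\|p\|^2$. We obtain
$$2\langle u_n-u_k,p\rangle\le w_n^2+\kappa(k-n)z^{2\gamma}.$$
For $z\le1$, we also have $\langle u_n-u_k,p\rangle\ge z(\tau_n-\tau_k)-4w_nz^\gamma$. Thus, with $\kappa$ independent of $T$,
$$\tau_n-\tau_k\le\kappa\Big(\frac{\tau_n}T+\tau_nz^{\gamma-1}+kz^{2\gamma-1}\Big).$$
Fix $T\ge8\kappa$. Then, for all large $n$ and all $k>n$,
$$\tau_n-\tau_k\le\frac{\tau_n}4+\kappa'k\,\tau_n^{2\gamma-1}. \tag{31}$$

Given a large $k$, let $n$ be the last index with $\tau_n\ge2\tau_k$. Then $n<k$, $\tau_n\le4\tau_k$, and $n\to\infty$ as $k\to\infty$. Equation (31) gives $\tau_n^{2\gamma-2}\ge1/(4\kappa'k)$. Hence
$$k^{-1/(2\gamma-2)}\lesssim\tau_k\le\|u_k\| .$$
Since $1/(2\gamma-2)=\theta/(1-2\theta)$, this is the lower bound. □
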